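# Efficient Universal Compressed Sensing Is Equivalent to Efficient Universal Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum complexity pursuit stably recovers signals of low Kolmogorov complexity from few random measurements, but it is not computable. We determine when it has a polynomial-time counterpart. Consider signals in $[0,1]^n$ that a $k$-bit program prints in $t$ steps, observed through $d+O(\log t)$ Gaussian measurements with noise of level $\sigma$ independent of the matrix. We convert any randomized polynomial-time lossless compressor that comes within $O(\log t)$ bits of the time-bounded Kolmogorov complexity into a randomized polynomial-time decoder with error $O(\sigma 2^{(k+O(\log t))/d}\sqrt{\log t})+1/t$. The decoder knows neither $k$ nor $\sigma$, and the factor $2^{k/d}$ is unavoidable. Conversely, the full recovery guarantee, required for every $d\ge1$, yields such a compressor. The reductions are unconditional, and neither algorithm exists if there are one-way functions secure against polynomial-size circuits. The main tool is a Goldreich–Levin theorem for Gaussian space whose Euclidean accuracy does not depend on the dimension.

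## I. Introduction

A structured signal can be stored in few bits, and it can be acquired with few linear measurements [1], [2]. These two savings have the same origin, but they pose different computational problems. A compressor sees the entire signal and only has to describe it. A compressed sensing decoder sees a noisy projection and has to find the signal.

Jalali and Maleki [3] showed that, when computation is free, the decoder need not know what the structure is. Their minimum complexity pursuit (MCP) returns the simplest vector that agrees with the measurements. Suppose that the $m$-bit quantization of $x\in[0,1]^n$ has Kolmogorov complexity $\kappa m$, with $m$ of order $\log n$. Jalali, Maleki and Baraniuk [4] proved that $3\kappa$ noise-free Gaussian measurements give vanishing error per coordinate. They also proved that a constant multiple of $\kappa m$ measurements gives an error proportional to the noise level. Since these decoders are not computable, they asked for practical algorithms with provable guarantees.

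An efficient decoder can only be expected to exploit structure that can be produced efficiently. We therefore measure complexity by the shortest program that prints the signal within $t$ steps, and we allow the decoder time polynomial in $t$. Does a universal decoder of this kind exist? Is it harder to build than a universal compressor? Does efficiency cost measurements or stability?

We prove that efficient universal sensing and efficient universal compression are the same problem. Both are equivalent to distinguishing strings that can be shortened by $O(\log t)$ bits from random strings. From such a yes/no test we build a decoder for Gaussian matrices. For polynomial $t$, it needs $(1+\epsilon)\kappa+O(\log n)$ noise-free measurements. For noise independent of the matrix, it matches the stability bound of [4], at a fixed oversampling ratio, up to a factor $O(\sqrt{\log n})$. For polynomial-size circuits we prove more: saving a single noise-free measurement on all slightly compressible high-resolution signals already implies the full guarantee.

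The result is an equivalence, and it does not give a practical algorithm. A short argument shows that if one-way functions secure against circuits exist, then no efficient universal decoder can save even a constant fraction of the measurements, whatever the matrix.

Section II gives the definitions, and Section III states the main results. Section IV proves the reduction from recovery to detection, and Section V derives the equivalences. Section VI discusses earlier work, and Section VII concludes. Appendix A contains two lemmas, one of which is the Gaussian Goldreich–Levin theorem.

## II. Definitions

### A. Notation

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. For $x\in[0,1]^n$, the vector $[x]_m$ keeps the first $m$ binary digits of each coordinate, so $\|x-[x]_m\|\le\sqrt n\,2^{-m}$. A vector is *dyadic* if its coordinates have finite binary expansions.

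We fix a family of binary codes of constant rate that can be encoded in polynomial time, and decoded in polynomial time from a constant fraction $\eta>0$ of errors [5]. We call it *the code*.

### B. Time-bounded Kolmogorov complexity

Fix a universal machine that simulates other machines with polynomial overhead.

**Definition 1.** For a binary string $z$, $K^t(z)$ is the length of the shortest program that prints $z$ within $t$ steps. For a dyadic vector $u$, $K^t(u)$ is the complexity of the list of its expansions. The *time-bounded information dimension* of $x\in[0,1]^n$ at resolution $m$ is
$$\kappa^t_{m,n}(x)=K^t([x]_m)/m .$$

If $K^t(z)$ is finite, then $|z|\le t$ and $K^t(z)\le t$. Removing the time bound gives the Kolmogorov information dimension of [4].

An algorithm is *efficient* if it is randomized, is given $t$, and runs in time polynomial in $t$. All guarantees are for sufficiently large $t$.

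Real inputs are read digit by digit. We describe algorithms in exact arithmetic, but polynomial precision is enough to implement them. Digits are extracted only from inputs or from random variables of density at most $2^{\mathrm{poly}(t)}$, divisors are at least $2^{-\mathrm{poly}(t)}$, and approximate minimizers can replace exact ones. Rounding therefore changes errors and probabilities by exponentially small amounts.

## III. Efficient universal recovery

Let $A\in\mathbb R^{d\times n}$ and $A'\in\mathbb R^{d'\times n}$ be independent Gaussian matrices. The decoder receives $A$, $A'$ and
$$y=Ax+w,\qquad y'=A'x+w' .$$
The second group has only $d'=O(\log t)$ rows and is used for cross-validation. The noise vectors are arbitrary but fixed. By conditioning, the results also cover random noise that is independent of the matrices.

**Theorem 1.** *The following statements are equivalent.*

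**(a) Detection.** *There are a constant $c$ and an efficient test with the following properties for all $N\le t$. Every $z\in\{0,1\}^N$ with $K^t(z)\le N-c\log t$ is accepted with probability at least $1-1/t$. A uniformly random $N$-bit string is accepted with probability at most $1/t$.*

**(b) Compression.** *There are a constant $c$ and a lossless code, with an efficient encoder and decoder that share their random bits, such that every string $z$ of length at most $t$ is encoded in at most $K^t(z)+c\log t$ bits with probability at least $1-1/t$.*

**(c) Sensing.** *There are a constant $c$ and an efficient decoder with the following property. Let $1\le n,d\le t$ and $d'=\lceil c\log t\rceil$. For every $x\in[0,1]^n$, every dyadic $u\in[0,1]^n$ with $K^t(u)\le k$, and all $w,w'$, with probability at least $1-1/t$,*
$$\|\hat x-x\|\le c\sqrt{\log t}\;2^{(k+c\log t)/d}\left(\|x-u\|+\frac{\|w\|}{\sqrt d}\right)+c\,\frac{\|w'\|}{\sqrt{d'}}+\frac1t .\tag{1}$$
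*The decoder is not given $u$, $k$ or the noise level.*

*The equivalence also holds if "efficient" refers throughout to randomized circuits of size polynomial in $t$.*

The proof is in Section V. Statement (a) is an average-case statement, since the test may accept some incompressible strings. As observed in [6], it holds if NP has errorless polynomial-time heuristics under the uniform distribution: the test accepts whenever the heuristic answers yes or gives up. Statement (c), in contrast, holds for every individual signal.

The next two corollaries specialize (1) to the settings of [4].

**Corollary 1.** *Assume (a). Fix $\epsilon>0$ and a polynomial $t=t(n)\ge n$, and let $m=\lceil\log n\rceil$. If $\kappa=\kappa^t_{m,n}(x)$ is finite, then from $(1+\epsilon)\kappa+O(\log n)$ noise-free Gaussian measurements a polynomial-time decoder achieves*
$$n^{-1/2}\|\hat x-x\|=O\big(n^{-\epsilon/(1+\epsilon)}\sqrt{\log n}\big)$$
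*with probability at least $1-1/t$.*

*Proof:* Take $u=[x]_m$ and $d=\lceil(1+\epsilon)\kappa+\log t\rceil$ in (1). Then $(\kappa m+c\log t)/d\le m/(1+\epsilon)+c$ and $\|x-u\|\le\sqrt n\,2^{-m}$. $\square$

**Corollary 2.** *Assume (a). Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, let $k=K^t([x]_m)$, and let $k+\log t\le d\le t$. With probability $1-O(1/t)$,*
$$\|\hat x-x\|^2=O\big((\sigma^2+n4^{-m})\log t+t^{-2}\big).$$
*If each row is measured $r$ times with independent noise, then $\sigma^2$ can be replaced by $\sigma^2/r$.*

*Proof:* The exponent in (1) is bounded. By Lemma 1, $\|w\|/\sqrt d$ and $\|w'\|/\sqrt{d'}$ are $O(\sigma)$ with the stated probability. For the last claim, average the repeated measurements. $\square$

With repeated rows and $D$ measurements in total, the noise term is thus $O(\sigma^2(k+\log t)\log t/D)$. This is the rate of [4] up to logarithms. With distinct Gaussian rows, our bound stops improving once $d$ exceeds $k+\log t$.

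A standard packing argument shows that the factor $2^{k/d}$ in (1) is necessary, whatever the running time.

**Proposition 1.** *There is a constant $C$ for which the following holds. Let $Cd\le k\le n/C$ and $1/n\le\sigma2^{k/d}\le1$. For every decoder that uses $d$ Gaussian measurements with i.i.d. $\mathcal N(0,\sigma^2)$ noise, some dyadic $x\in[0,1]^n$ with $K^{n^C}(x)\le k+C\log n$ satisfies $\|\hat x-x\|\ge\sigma2^{k/d}/C$ with probability at least $1/2$.*

*Proof:* Encode $k$ bits with the code, in length $n_0=O(k)$. Pad with zeros and multiply by $2^{-m}$, where $m=O(\log n)$ is chosen so that $\rho=2^{-m}\sqrt{n_0}$ lies between $\sigma2^{k/d}/40$ and $\sigma2^{k/d}/20$. This gives $2^k$ signals of the stated complexity, with norms at most $\rho$ and mutual distances at least $\sqrt\eta\,\rho$.

Choose one of them uniformly. By Markov's inequality, $\|y\|^2\le4d(\rho^2+\sigma^2)$ with probability at least $3/4$. This ball has volume at most $(8\pi e(\rho^2+\sigma^2))^{d/2}$, and the noise density is at most $(2\pi\sigma^2)^{-d/2}$. Hence the probability that $y$ is in the ball and the signal is identified correctly is at most
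$$2^{-k}\big(4e(1+\rho^2/\sigma^2)\big)^{d/2}\le1/4$$
for large $C$. An estimate with error below $\sqrt\eta\,\rho/2$ would identify the signal. $\square$

The proof that (c) implies (b) uses (1) with $d=1$ and high precision. For circuits, a much weaker recovery property is enough.

**Theorem 2.** *For polynomial-size circuits, (a), (b) and (c) are also equivalent to the following statement.*

**(d) Saving one measurement.** *There is $\delta\in(0,1)$ such that, for every polynomial $t(n)$, some polynomial-size decoder has the following property for large $n$. If $x\in[0,1]^n$ has $\kappa^t_{m,n}(x)\le n-n^{1-\delta}$ at resolution $m=n$, then from $n-1$ noise-free Gaussian measurements the decoder achieves $\|\hat x-x\|\le n^{-2}$ with probability at least $2/3$.*

A decoder that barely undersamples, and promises nothing about noise, can therefore be upgraded to one that satisfies (1). The proof is in Section V.

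Finally, under the basic assumption of cryptography all of these statements fail, and no choice of matrix helps.

**Proposition 2.** *Suppose that there is a one-way function secure against polynomial-size circuits. For every $\epsilon\in(0,1)$ there are $c_\epsilon>0$ and a polynomial $t(n)$ with the following property. Let $A$ be any random matrix with $n$ columns and at most $(1-\epsilon)n$ rows, normalized so that with probability $1-o(1)$ all row norms lie in $[1,n]$. For every polynomial-size decoder and all large $n$, some $x\in[0,1]^n$ with $K^t([x]_m)\le n^\epsilon$, $m=\lceil\log n\rceil$, satisfies $\mathbb E\|\hat x(A,Ax)-x\|^2\ge c_\epsilon n$.*

*Proof:* We may assume that $\hat x\in[0,1]^n$. Fix $A$ with row norms in $[1,n]$. Let $\Pi$ project onto a subspace of dimension $\lfloor(1-\epsilon)n\rfloor$ that contains the rows.

Let $X$ be uniform on $[0,1]^n$. Its differential entropy is zero, and that of $\Pi X$ is at most $\frac n2\ln(2\pi e/12)\le n/5$ nats. So $X-\Pi X$ has conditional entropy at least $-n/5$ given $\Pi X$. By the Gaussian maximum-entropy bound, every estimate based on $AX$ has mean squared error at least $\epsilon n\,e^{-2/(5\epsilon)}/(2\pi e)$.

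Now replace the first $m$ digits of all coordinates by the output of a pseudorandom generator with a seed of $\lceil n^{\epsilon/2}\rceil$ bits [7]. Keep the other digits random. Then $K^t([X]_m)\le n^\epsilon$ for a fixed polynomial $t$.

Given the first $m$ digits, each measurement has density at most $2^m\sqrt n$. A polynomial-size circuit that contains enough digits of $A$ can therefore simulate the experiment and accept with probability $\|\hat x-X\|^2/n$, up to $o(1)$. By pseudorandomness, the replacement changes the mean squared error by $o(n)$, uniformly in $A$. Average over $A$ and fix the worst value of $X$. $\square$

## IV. From detection to stable recovery

The test will be applied to a string made from the matrix and from some of the digits of the measurements.

**Definition 2.** Let $p$ and $B$ be positive integers, and let $\gamma$ be an integer power of two. For $a\in\mathbb R^n$, let $\langle a\rangle$ consist of the first $p$ binary digits of $\Phi$ applied to each coordinate of $a$. Let $a_1,\dots,a_d$ be the rows of $A$. The *record* $Z$ has $d$ blocks. Block $i$ is $\langle a_i\rangle$ followed by the first $B$ digits of the fractional part of $y_i/\gamma$. The length of $Z$ is $N=d(np+B)$.

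The strings $\langle a_i\rangle$ are independent and uniform. The next theorem shows that any test that tells the whole record from a uniform string can be used to locate $x$. It makes no assumption about the structure of $x$ or about the test.

**Theorem 3.** *There are an absolute constant $C$ and an efficient oracle algorithm with the following property. Let $N\le t$ and $1/t\le\gamma\le t$. Let $T$ be any randomized test on $N$-bit strings. Fix $x\in[0,1]^n$ and $w\in\mathbb R^d$, and let $y=Ax+w$ with $A$ Gaussian. Given $A$, the record $Z$, its parameters, and oracle access to $T$, the algorithm outputs a list $\mathcal L$ such that*
$$\mathrm P\Big(\min_{v\in\mathcal L}\|v-x\|\le C\gamma\sqrt{\log t}\Big)\ge\mathrm{Adv}-\frac1t,$$
*where $\mathrm{Adv}=\mathrm P(T\text{ accepts }Z)-\mathrm P(T\text{ accepts a uniform string})$.*

The reduction uses no additional measurements. It also has content when recovery is hard. Suppose that the parameters are polynomial in $n$ and that no efficient algorithm estimates a given random signal to within $\gamma\log n$ with non-negligible probability. Then the record of that signal is pseudorandom.

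*Proof:* We may take $t$ to be a power of two. The algorithm always puts $0$ in the list, so we assume $\|x\|>\gamma$.

*Step 1: some digit is predictable.* For a string $\zeta$ of length at most $N$, let $M(\zeta)$ be the probability that $T$ accepts $\zeta$ followed by uniform bits. Thus $\mathrm{Adv}=\mathbb EM(Z)-M(\emptyset)$.

Write $a_i=W_i(1)$, where $W_1,\dots,W_d$ are independent standard Brownian motions in $\mathbb R^n$. Given $A$, the algorithm can sample them at finitely many times as Brownian bridges. For $0\le r<B$ set
$$s_r=\min(1,t^62^{-r}).$$
Let $\mathcal F_{i,r}$ be generated by $W_1,\dots,W_{i-1}$ and by $W_i$ on $[0,1-s_r^2]$. These $\sigma$-fields increase in the lexicographic order of $(i,r)$.

Reveal $Z$ from left to right. Let $\Gamma_i$ be the change in $M$ when $\langle a_i\rangle$ is appended. Let $\Delta_{i,r}$ be the change when digit $r+1$ of measurement $i$ is appended. Call $(i,r)$ *informative* if
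$$\mathbb E[\Delta_{i,r}\mid\mathcal F_{i,r}]>t^{-3}.\tag{2}$$
Stop just before the digit of the first informative pair, and let $Z^*$ be the revealed prefix. If there is no informative pair, let $Z^*=Z$.

Whether $\Gamma_i$ contributes to $M(Z^*)$ is determined by $W_1,\dots,W_{i-1}$. Given these, $\Gamma_i$ has mean zero, because $\langle a_i\rangle$ is uniform. Whether $\Delta_{i,r}$ contributes is determined by $\mathcal F_{i,r}$, and when it does, its conditional mean is at most $t^{-3}$. There are at most $t$ pairs, so $\mathbb EM(Z^*)\le M(\emptyset)+t^{-2}$. Since $0\le M\le1$,
$$\mathrm P(\text{some pair is informative})\ge\mathbb EM(Z)-\mathbb EM(Z^*)\ge\mathrm{Adv}-t^{-2}.\tag{3}$$

*Step 2: a predictable digit gives a large Fourier coefficient.* Fix $(i,r)$ and condition on $\mathcal F_{i,r}$. Then $a_i=a^\circ+s_rb$, where $a^\circ=W_i(1-s_r^2)$ is fixed and $b\sim\mathcal N(0,I_n)$. Hence
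$$\frac{2^ry_i}{\gamma}=\alpha+b^{\mathsf T}\xi,\qquad\xi=\frac{\min(2^r,t^6)}{\gamma}\,x,$$
where $\alpha$ is fixed and $1\le\|\xi\|\le t^{7.5}$.

For an integer $q$, let $\zeta_q(b)$ consist of the first $i-1$ blocks of $Z$, then $\langle a^\circ+s_rb\rangle$, then the $r$-bit representation of $q\bmod2^r$. Define
$$h_q(b)=\tfrac12\big(M(\zeta_q(b)0)-M(\zeta_q(b)1)\big)\in[-\tfrac12,\tfrac12].$$
Let $\psi$ equal $1$ on $[0,\frac12)$, $-1$ on $[\frac12,1)$, and $0$ elsewhere. The first $r$ recorded digits of measurement $i$ represent $\lfloor2^ry_i/\gamma\rfloor\bmod2^r$. The next digit is $0$ exactly when the fractional part of $2^ry_i/\gamma$ is below $\frac12$. Therefore
$$\Delta_{i,r}=\sum_{q\in\mathbb Z}h_q(b)\,\psi(\alpha+b^{\mathsf T}\xi-q).$$

Let $Q=\min(2^r,t^8)$, and let $\psi_Q$ be the periodization of $\psi$ with period $Q$. Let $\mathcal Q$ be the set of the $Q$ integers in $(\lfloor\alpha\rfloor-Q/2,\lfloor\alpha\rfloor+Q/2]$. We claim that
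$$\Delta_{i,r}=\sum_{q\in\mathcal Q}h_q(b)\,\psi_Q(\alpha+b^{\mathsf T}\xi-q)\tag{4}$$
except with probability at most $2e^{-t/32}$. If $Q=2^r$, then (4) always holds, because $h_q$ depends only on $q\bmod2^r$. If $Q=t^8$, it holds whenever
$$|b^{\mathsf T}\xi|\le t^8/4,\tag{5}$$
and the Gaussian tail bound gives the claim. Both sides of (4) are at most $\frac12$ in absolute value.

The Fourier transform of $\psi$ at frequency $\omega$ has modulus $|1-e^{-\mathrm i\omega/2}|^2/|\omega|\le\min(|\omega|/4,4/|\omega|)$. So the Fourier coefficients of $\psi_Q$ satisfy
$$\hat\psi_0=0,\qquad|\hat\psi_l|\le\min\big(2|l|/Q^2,\;1/|l|\big).$$
Insert the Fourier series in (4) and take the expectation over $b$. We bound the contributions of the low and the high frequencies.

For $|l|<Q/t^6$, the moduli of the coefficients sum to at most $4t^{-12}$. Summed over $q\in\mathcal Q$, these terms contribute at most $2t^{-4}$.

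For $|l|>t^{32}$, we use $\|\xi\|\ge1$. It implies that $b^{\mathsf T}\xi$ modulo $Q$ has density at most $1/Q+(2\pi)^{-1/2}\le2$. By Parseval's identity, this tail of the series has second moment at most
$$2Q\sum_{|l|>t^{32}}l^{-2}\le4t^{-24}.$$
Summed over $q\in\mathcal Q$, these terms contribute at most $t^{-4}$.

If $(i,r)$ is informative, the remaining terms therefore contribute at least $t^{-3}/2$. There are at most $2t^{40}$ of them, and $|\hat\psi_l|\le1$. Since $h_q$ is real, there are $q\in\mathcal Q$ and an integer $l$ with $\max(1,Q/t^6)\le l\le t^{32}$ such that
$$\big|\mathbb E\,h_q(b)\,e^{-\mathrm i\,b^{\mathsf T}(\lambda x)}\big|\ge t^{-44},\qquad\lambda=\frac{2\pi l\min(2^r,t^6)}{Q\gamma}.\tag{6}$$
Here $\|\lambda x\|\le t^{44}$. Moreover,
$$\lambda\ge2\pi/\gamma.\tag{7}$$
Indeed, if $2^r\le t^6$, then $Q=2^r$ and $l\ge1$. Otherwise, (7) follows from $l\ge Q/t^6$.

*Step 3: the algorithm.* The algorithm tries every pair $(i,r)$, every integer $q$ within distance $t^8$ of $\lfloor2^ry_i/\gamma\rfloor$, and every $1\le l\le t^{32}$. Only $q\bmod2^r$ matters, so the record determines the values to be tried. For each choice it runs Lemma 2 on $h_q$ with $R=t^{44}$, divides the outputs by the known number $\lambda$, and adds them to $\mathcal L$.

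To answer a query to $h_q$ at $b$, it draws a uniform bit $e$ and runs $T$ on $\zeta_q(b)e$ followed by uniform bits. It returns $(-1)^e$ if $T$ accepts and $0$ otherwise. This answer has mean $h_q(b)$. The total time is polynomial in $t$.

Except with probability $2te^{-t/32}$, (5) holds for all pairs, and then every element of each $\mathcal Q$ is tried. Suppose that in addition some pair is informative. Lemma 2 uses fresh random bits, so by (6), with probability at least $1-t^{-44}$, it returns a vector within $O(\sqrt{\log t})$ of $\lambda x$. By (7), the list then contains a vector within $O(\gamma\sqrt{\log t})$ of $x$. Together with (3), this proves the theorem. $\square$

## V. Proofs of the equivalences

Throughout this section, $L=\log t$.

### A. Proof of Theorem 1

**(a) implies (c).** Set $p=10t$ and $t_1=t^{c_1}$, where $c_1$ is a large constant. For every $B\le2t$ and every power of two $\gamma\in[t^{-2},t]$, the decoder forms the record and runs Theorem 3. Both that theorem and the test of (a) are used with parameter $t_1$. Let $\mathcal L$ be the union of the lists. The decoder picks $\hat v\in\mathcal L$ minimizing $\|A'v-y'\|$ and returns its projection onto $[0,1]^n$.

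Let $\sigma=\|x-u\|+\|w\|/\sqrt d$. We may assume that $k=K^t(u)\le t$. We may also assume that $\sigma$ and $\|w'\|/\sqrt{d'}$ are at most $\sqrt n$, since otherwise every point of the cube satisfies (1). In particular, the decoder can return $0$ on inputs that are too large to read.

For a large constant $c_2$, consider
$$B=\big\lceil(k+c_2L)/d+c_2\big\rceil\le2t,$$
and let $\gamma$ be the smallest power of two that is at least $\max(2^B\sigma,t^{-2})$. We show that, with probability $1-O(t^{-2})$,
$$\min_{v\in\mathcal L}\|v-x\|=O(\gamma\sqrt L).\tag{8}$$
If $\gamma>t$, the vector $0$ gives (8). Otherwise the decoder tries this pair $(B,\gamma)$, and it suffices to show that the record is compressible.

Put $\tau=\gamma2^{-B}$, so that $\tau\ge\sigma$ and $\tau\ge t^{-2}2^{-2t}$. By Lemma 1 and the Gaussian tail bound, with probability at least $1-t^{-2}$,
$$\max_{i,j}|A_{ij}|\le\sqrt t\qquad\text{and}\qquad\|y-Au\|\le(\sqrt d+2\sqrt L)\,\sigma.\tag{9}$$
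Assume (9). Since $\Phi'\ge2^{-t}$ on $[-\sqrt t-1,\sqrt t+1]$, the string $\langle a_i\rangle$ determines each coordinate of $a_i$ to within $2^{-9t}$, which is much less than $\tau/n$. From $u$ and $\langle a_i\rangle$ one can therefore compute, in polynomial time, an integer $Y_i$ with $|Y_i-a_i^{\mathsf T}u/\tau|\le2$.

The corrections $e_i=\lfloor y_i/\tau\rfloor-Y_i$ satisfy
$$\sum_{i=1}^d|e_i|\le3d+\frac{\sqrt d\,\|y-Au\|}{\tau}\le5d+L.$$
Written in unary with signs, they take at most $7d+L$ bits. The $B$ recorded digits of measurement $i$ represent $(Y_i+e_i)\bmod2^B$. So $Z$ can be printed in polynomial time from the parameters, the program for $u$, the strings $\langle a_i\rangle$, and the corrections. For large $c_1$,
$$K^{t_1}(Z)\le dnp+k+7d+O(L)=N-dB+k+7d+O(L).\tag{10}$$
Neither $c_1$ nor the implied constant depends on $c_2$. For large $c_2$, the right side of (10) is below the threshold in (a). Then $\mathrm{Adv}\ge1-t^{-2}-2/t_1$, and Theorem 3 gives (8).

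The list has size $t^{O(1)}$ and is independent of $A'$. If $d'$ is a large enough multiple of $L$, then Lemma 1 and a union bound show that, with probability at least $1-t^{-2}$,
$$\tfrac12\sqrt{d'}\,\|v-x\|\le\|A'(v-x)\|\le2\sqrt{d'}\,\|v-x\|\quad\text{for all }v\in\mathcal L.$$
The choice of $\hat v$ gives $\|A'(\hat v-x)\|\le\|A'(v-x)\|+2\|w'\|$ for every $v\in\mathcal L$. Hence
$$\|\hat x-x\|\le\|\hat v-x\|\le4\min_{v\in\mathcal L}\|v-x\|+4\|w'\|/\sqrt{d'}.$$
Together with (8) and $\gamma\le2(2^B\sigma+t^{-2})$, this gives (1).

**(c) implies (b).** Suppose that $K^t(z)\le k\le t$, and let $x\in\{0,1\}^n$ be the codeword of $z$. For a polynomial $t_1\ge t^2$ we have $n\le t_1$ and $K^{t_1}(x)\le k+O(L)$. We apply (c) with parameter $t_1$, with $u=x$, and with $d=1$. The matrices come from the shared random bits.

To transmit a measurement $s$ with step $\tau$, the encoder sends the integer $q=\lfloor s/\tau+U\rfloor$, where $U$ is a fresh shared uniform variable on $[0,1)$. The receiver forms $\tau(q-U)$. The resulting error is uniform on $(-\tau,0]$ and independent of the matrices, as (c) requires.

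Use the step $2^{-k-c_3L}$ for the measurement $Ax$, and the step $\sqrt n/c_3$ for the entries of $A'x$. For a large constant $c_3$, the right side of (1) is at most $\sqrt{\eta n}/2$. Rounding $\hat x$ then gives at most $\eta n$ wrong bits, and the receiver obtains $z$.

By Lemma 1, with probability $1-O(t^{-2})$ both $|Ax|$ and $\|A'x\|$ are $O(\sqrt{nL})$. The first integer then takes $k+O(L)$ bits. The other $d'=O(L)$ integers have absolute values that sum to $O(L)$, so they take $O(L)$ bits in unary.

The encoder does not know $K^t(z)$. It tries every $k\le t$ and simulates the receiver. It sends the shortest message that decodes correctly, with $k$ and $|z|$ in a header of $O(L)$ bits. If there is no such message, it sends $z$ itself with a flag. This code is lossless and satisfies (b).

**(b) implies (a).** Accept $z\in\{0,1\}^N$ if its encoding has at most $N-L-1$ bits. For fixed random bits the encoder is injective, so at most a fraction $1/t$ of all strings is accepted. If $K^t(z)\le N-(c+2)L$, where $c$ is the constant in (b), then $z$ is accepted with probability at least $1-1/t$.

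All three reductions use the given algorithm only as a subroutine, so they also apply to circuits. $\square$

### B. Proof of Theorem 2

**(c) implies (d).** Take $\delta=1/2$, and enlarge $t$ so that $t\ge n^3$. Apply (1) with $u=[x]_n$ and $d=n-1-d'$. The exponent is at most $n-\sqrt n+O(\log n)$, and $\|x-u\|\le\sqrt n\,2^{-n}$. The error is at most $2^{-\sqrt n+O(\log n)}+n^{-3}\le n^{-2}$.

**(d) implies (b).** We first build a test $T_1$ on strings of $n^2$ bits. Use the string as the first $n$ digits of the coordinates of $x$, and choose the other digits at random. Take $n-1$ Gaussian measurements, run the decoder of (d), and accept if $\|\hat x-x\|\le n^{-2}$.

For a uniform string, $x$ is uniform on the cube. Given $A$ and $Ax$, it is uniform on a chord of the cube. With probability $1-O(n^{-1/2})$, $x$ is at distance at least $n^{-3/2}$ from the boundary, and then the chord is at least that long. On such a chord, any estimate succeeds with probability at most $2n^{-1/2}$. So $T_1$ accepts a uniform string with probability $o(1)$.

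Next we pass to strings that are only slightly compressible. Let $N\le t_1$, and call $z\in\{0,1\}^N$ *short* if $K^{t_1}(z)\le N-2\log t_1$. Put $n=\lceil t_1^{2/\delta}\rceil$ and $J=\lfloor n^2/N\rfloor$. A program for a short string, together with its length, takes at most $N-1$ bits. A concatenation of $J$ short strings, padded arbitrarily to length $n^2$, is thus printed in time polynomial in $n$ by a program of length $n^2-J+O(\log n)$. Since $J\ge n^{2-\delta/2}-1$, statement (d) applies, and $T_1$ accepts the concatenation with probability at least $2/3-o(1)$.

Consider the acceptance probability of a prefix followed by uniform bits. Start from the empty prefix. Append short strings one at a time, as long as some short string raises this probability by less than $1/(2J)$. The process stops before $J$ strings have been appended, because otherwise the final probability would be at most $1/2+o(1)$.

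Hard-wire the prefix at which the process stops. Let $T_2(z)$ run $T_1$ on this prefix, followed by $z$, followed by uniform bits. Then $T_2$ has size polynomial in $t_1$, and
$$\mathrm P(T_2\text{ accepts }z)\ge\mathrm P(T_2\text{ accepts a uniform string})+\frac1{2J}\tag{11}$$
for every short $z$.

Now let $z$ be a string with $K^t(z)\le k\le t$, and regard it as a vector of zeros and ones. Form its noise-free record with $d=1$, $p=10t$, $B=k+\lceil c_4L\rceil$, and $\gamma$ a power of two in $[1/t,2/t)$. Take $t_1=t^{c_1}$ as before. By (10), for large $c_4$ the record is short unless some entry of $A$ exceeds $\sqrt t$ in absolute value, which has exponentially small probability. By (11), $T_2$ has advantage at least $1/(4J)$.

Apply Theorem 3 with a polynomial parameter larger than $8J$ and $t_1$. With probability at least $1/(8J)$, the list contains a vector at distance less than $1/2$ from $z$, and that vector rounds to $z$. Among $8Jt$ independent runs with shared random bits, at least one succeeds with probability at least $1-e^{-t}$.

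The encoder sends the index of a successful run, the $B$ recorded digits, and the position in the list. This takes $k+O(L)$ bits, and the receiver can repeat the run. Trying every $k$, as in the previous proof, gives (b). $\square$

## VI. Related work

MCP and its stability were studied in [3], [4], [8], without restrictions on computation. For stationary sources, Jalali and Poor [9] and Zhu, Baron and Duarte [10] replace Kolmogorov complexity by empirical entropy, and [11] combines message passing with universal denoising. These works concern smaller classes of signals, and Proposition 2 does not exclude efficient algorithms for them.

Jalali and Maleki [12] showed how to build a decoder from a lossy compression code. Beygi et al. [13] made this efficient when one can project onto the codebook. Our reduction starts from a much weaker subroutine. The test returns one bit, produces no approximation of any signal, and may accept arbitrary incompressible strings as long as they are rare.

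The closest work in method is Hirahara's [6], [14]. He turns a test for compressibility into a procedure that reconstructs a string from exact random parities, using Yao's next-bit argument [15] and the Goldreich–Levin theorem [16]. The equivalence of (a) and (b) is essentially his, and our proof follows the same plan. Parities cannot tolerate a real perturbation of the signal, however, and noisy real measurements do not determine any exact string. The new parts here are the equivalence with sensing, Theorem 3 and Lemma 2.

Related connections between complexity tests, compression and learning appear in [17], [18], [19]. The concatenation step in the proof of Theorem 2 resembles the stretching argument of Tzameret and Zhang [20]. Selecting an estimate with a few extra measurements is the cross-validation method of Ward [21].

Gaussian measurements reduced modulo $\gamma$ are the continuous LWE samples of Bruna et al. [22]. Gupte, Vafa and Vaikuntanathan [23] relate them to ordinary LWE. Search-to-decision reductions that preserve the number of samples are known for subset sum [24] and for LWE [25], where the secret is discrete. The reduction of [26] locates a real secret by perturbing samples across many noise scales, as we do, but uses polynomially many fresh samples. To our knowledge, Theorem 3 is the first such reduction that handles an arbitrary real secret, preserves the number of samples, and has Euclidean error $O(\gamma\sqrt{\log t})$.

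The sign patterns and guessed phases in Lemma 2 are modeled on Rackoff's proof of the Goldreich–Levin theorem. Gradients of smoothed functions were used for learning with queries in Gaussian space in [27].

Proposition 2 is a standard use of pseudorandom generators. Liu and Pass [28] characterize one-way functions by the average-case hardness of time-bounded Kolmogorov complexity. Gupta et al. [29] use one-way functions to prove that posterior sampling in linear inverse problems can be intractable.

## VII. Conclusion

For signals with short and fast programs, efficient stable recovery from Gaussian measurements, in the sense of (1), is possible exactly when efficient universal compression with logarithmic redundancy is possible. When it is, efficiency costs only logarithmic terms beyond the unavoidable error $\sigma2^{k/d}$. If one-way functions secure against circuits exist, efficient universal decoders need $(1-o(1))n$ measurements, so efficient algorithms must restrict the class of structures.

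We do not know whether the factor $\sqrt{\log t}$ can be removed. We also do not know whether (a) gives squared error of order $\sigma^2k/d$ for distinct Gaussian rows when $d$ is much larger than $k$, or whether it gives stability against noise that depends on the matrix.

## Appendix A

The first lemma is standard.

**Lemma 1 (Gaussian norms).** *If $g\sim\mathcal N(0,I_d)$ and $s\ge0$, then $\mathrm P(\|g\|\ge\sqrt d+s)\le e^{-s^2/2}$ and $\mathrm P(\|g\|\le\sqrt d/2)\le e^{-d/4}$.*

**Lemma 2 (Gaussian Goldreich–Levin).** *Let $h:\mathbb R^n\to[-1,1]$ be measurable. Suppose that a query at $b$ returns an independent random value in $[-1,1]$ with mean $h(b)$. There is a randomized algorithm that, given $R\ge2$, runs in time $\mathrm{poly}(n,R)$ and outputs a list with the following property. For every $\theta\in\mathbb R^n$ with*
$$\|\theta\|\le R,\qquad\big|\mathbb E\,h(b)e^{-\mathrm i\,b^{\mathsf T}\theta}\big|\ge1/R,\qquad b\sim\mathcal N(0,I_n),$$
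*the list contains, with probability at least $1-1/R$, a vector within distance $C\sqrt{\log R}$ of $\theta$. The constant $C$ is absolute.*

*Proof:* We filter $h$ around a guessed frequency and read off the gradient of the phase of the result.

*Smoothing.* Let $\rho=1-1/(8R^4)$ and $b'=\rho b+\sqrt{1-\rho^2}\,g$, where $g$ is an independent standard Gaussian vector. Put $f(b)=\mathbb E_g\,h(b')$. Then
$$\nabla f(b)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathbb E_g[g\,h(b')],\qquad|f|\le1,\qquad\|\nabla f\|\le3R^2.$$
By sampling, both $f$ and $\nabla f$ can be estimated to any accuracy $R^{-O(1)}$ in time $\mathrm{poly}(n,R)$.

Let $F(b)=f(b)e^{-\mathrm i\,b^{\mathsf T}\theta}$. The vector $b'$ is standard Gaussian, and $\mathbb E|(b-b')^{\mathsf T}\theta|\le R\sqrt{2(1-\rho)}=1/(2R)$. Hence
$$|\mathbb EF|\ge\frac1{2R},\qquad\|\nabla F\|^2\le16R^4.\tag{A-1}$$

*One trial.* Let $j=\lceil30\log R\rceil$. Draw independent standard Gaussian vectors $g_0,\dots,g_j$ and independent uniform phases $\beta_1,\dots,\beta_j\in[0,2\pi)$. For $\omega\in\{-1,1\}^j$ set
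$$b_\omega=\frac{g_0}{\sqrt2}+\frac1{\sqrt{2j}}\sum_{l=1}^j\omega_lg_l,$$
and define
$$S=2^{-j}\sum_\omega e^{-\mathrm i\,\omega^{\mathsf T}\beta}f(b_\omega),\qquad V=2^{-j}\sum_\omega e^{-\mathrm i\,\omega^{\mathsf T}\beta}\nabla f(b_\omega).$$
The trial outputs an estimate of $\mathrm{Im}(V/S)$. Each sum has $R^{O(1)}$ terms.

Let $\varphi_l=\beta_l-g_l^{\mathsf T}\theta/\sqrt{2j}$, reduced to $[-\pi,\pi)$. These variables are independent and uniform, and they are independent of $g_0,\dots,g_j$. Put
$$S'=2^{-j}\sum_\omega e^{-\mathrm i\,\omega^{\mathsf T}\varphi}F(b_\omega),\qquad V'=2^{-j}\sum_\omega e^{-\mathrm i\,\omega^{\mathsf T}\varphi}\nabla F(b_\omega).$$
Since $\nabla f=(\nabla F+\mathrm i\theta F)e^{\mathrm i\,b^{\mathsf T}\theta}$, we have $|S|=|S'|$ and
$$V/S=\mathrm i\theta+V'/S'.\tag{A-2}$$
With probability $(4\pi)^{-j}=R^{-O(1)}$, all $|\varphi_l|\le1/4$. Condition on such a value of $\varphi$.

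*Second moments.* Each $b_\omega$ is standard Gaussian. The cross-covariance of $b_\omega$ and $b_{\omega'}$ is $G(\omega,\omega')I_n$, where
$$G(\omega,\omega')=\frac12+\frac{\omega^{\mathsf T}\omega'}{2j}=1-\frac{H(\omega,\omega')}j$$
and $H$ is the Hamming distance. Let $F=\sum_{\ell\ge0}F_\ell$ be the Hermite expansion of $F$ by degree, and write $m_\ell=\mathbb E|F_\ell|^2$. Define
$$\mu_\ell=4^{-j}\sum_{\omega,\omega'}e^{-\mathrm i(\omega-\omega')^{\mathsf T}\varphi}\,G(\omega,\omega')^\ell .$$
The standard identities for Hermite expansions under correlated Gaussians give
$$\mathbb E|S'|^2=\sum_{\ell\ge0}\mu_\ell m_\ell,\qquad\mathbb E\|V'\|^2=\sum_{\ell\ge1}\ell\,\mu_{\ell-1}m_\ell,\qquad\sum_{\ell\ge1}\ell\,m_\ell=\mathbb E\|\nabla F\|^2.\tag{A-3}$$

We need three bounds on $\mu_\ell$. First,
$$\mu_0=\prod_{l=1}^j\cos^2\varphi_l\ge0.93^j.$$
Second, $G$ and $G-\frac12$ are positive semidefinite kernels. By the Schur product theorem, so are the entrywise products $G^{\ell-1}$ and $G^{\ell-1}(G-\frac12)$. Thus
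$$0\le\mu_{\ell-1}\le2\mu_\ell\qquad(\ell\ge1).$$
Third, for $\ell\ge j$ we have $0\le G^\ell\le e^{-H}$, so
$$\mu_\ell\le\Big(\frac{1+e^{-1}}2\Big)^j\le0.69^j.$$

The first two bounds and (A-1) give
$$\mathbb E|S'|^2\ge\nu,\qquad\text{where }\nu=\frac{0.93^j}{4R^2}=R^{-O(1)}.$$
Split the second sum in (A-3) into the terms with $\ell\le j$ and those with $\ell>j$. The last two bounds give
$$\mathbb E\|V'\|^2\le2j\,\mathbb E|S'|^2+16R^4\,0.69^j\le3j\,\mathbb E|S'|^2,$$
because the choice of $j$ ensures $16R^4\,0.69^j\le\nu$.

*Success probability.* The variable $Y=|S'|^2-\|V'\|^2/(6j)$ is at most $1$ and has mean at least $\nu/2$. Hence $Y\ge\nu/4$ with probability at least $\nu/4$. On this event $|S|\ge\sqrt\nu/2$, and by (A-2),
$$\|\mathrm{Im}(V/S)-\theta\|\le\|V'\|/|S'|\le\sqrt{6j}.$$

The algorithm estimates $S$ and $V$ to within $\nu/(100R^2)$, with success probability at least $1/2$. It discards the trial if the estimate of $S$ has modulus below $\sqrt\nu/4$. On the event above, since $\|V\|\le3R^2$, these estimation errors change $V/S$ by at most $1$.

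One trial therefore returns a vector within $\sqrt{6j}+1$ of $\theta$ with probability $R^{-O(1)}$. The list consists of the outputs of $R^{O(1)}$ independent trials. $\square$
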